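# The Weak User's Reliability at Vanishing Common Rate for a Class of Asymmetric Broadcast Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Averbuch and Merhav found the exact random coding exponents of hierarchical codes for the asymmetric broadcast channel. We ask how far the weak user's exponent can be improved by arbitrary codes when the common rate tends to zero. The private rate is fixed below the strong user's capacity, the strong user needs only a vanishing error probability, and the weak user's channel has positive transition probabilities.

We derive a single-letter achievable exponent and prove a matching converse in two cases. In the first, the input is binary and the strong user's channel is less noisy than an explicit binary symmetric channel. In the second, the input alphabet is any finite set, the strong user's channel has full row rank, and the weak user's channel is sufficiently noisy.

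For the binary symmetric broadcast channel with crossover probabilities $p_y<p_z$, the first condition holds when $p_y\le p_z^2/[p_z^2+(1-p_z)^2]$. Under it, as the private rate approaches capacity, the ratio of the optimal exponent to the best random coding exponent tends to $1+(1-2p_z)^2/[8p_z(1-p_z)]$. No fixed size of the cloud center alphabet attains our formula as $p_z\to0$. Finally, an example shows that degradedness alone does not suffice for the converse.

## 1 Introduction

In the broadcast channel (BC) of Cover [1], one transmitter serves several receivers. In the asymmetric broadcast channel (ABC), a *strong user* decodes a common message and a private message, and a *weak user* decodes only the common one. Its capacity region was found by Körner and Marton [2], following the work of Bergmans [3] and Gallager [4] on the degraded BC. The region is achieved by hierarchical codes, in which the common message selects a cloud center and the private message selects a satellite of that center.

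Error exponents of such codes were derived by Gallager [4], Körner and Sgarro [5], and Kaspi and Merhav [6]. Averbuch and Merhav [7] determined the exact exponents of the fixed composition ensemble and attained them with universal decoders. Cao and Tan [8] obtained exact ensemble exponents with an erasure option. The best low-rate bounds that we know are the expurgated bounds of Averbuch, Weinberger and Merhav [9].

These results leave open what the best code can do, since the converses of [7] and [8] concern a given ensemble. Converses for general codes include the outer bounds of Weng, Pradhan and Anastasopoulos [10] for the Gaussian BC, the results of Borade, Nakiboğlu and Zheng [11] on unequal error protection at capacity, and Oohama's strong converse [12].

For a single user, the reliability function is known above the critical rate and in the limit of zero rate [13]. We study the counterpart of the second result, letting the common rate tend to zero while the private rate stays positive. We determine the weak user's best exponent when the strong user's channel is better by an explicit margin. We know of no earlier determination of this limit at private rates strictly between zero and capacity.

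The single-user converse compares codewords in pairs and averages over the pairs, as in the Plotkin bound. Here each hypothesis is a mixture of exponentially many codewords, and a general code has no cloud centers to compare. We therefore create them. We observe a random codeword of each cloud through an auxiliary channel, and take the sequence of predictions of its next symbol as the center. This is the auxiliary variable of Gallager's converse [4]. Two clouds can then be confused by a symbol-by-symbol coupling, in the manner of Marton [14].

The difficulty is that such a coupling changes the joint distribution of the two centers, whereas Plotkin averaging needs one array of centers that serves all pairs. Our main step is a simultaneous coupling of all the clouds that is optimal for every pair. The proof then ends with the Ramsey argument of Komlós [15] and Blinovsky [16]; see also [17].

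Section 2 sets up the problem and Section 3 states the results. Section 4 proves the direct part. Section 5 constructs the coupling, and Section 6 derives the converse from it. Section 7 treats the binary symmetric BC.

## 2 Notation Conventions and Problem Formulation

### 2.1 Notation Conventions

Alphabets are finite, logarithms are natural, and vectors of length $n$ are in bold face. We write $O^t=(O_1,\dots,O_t)$, $\bar a=1-a$ and $[a]_+=\max\{a,0\}$. The binary entropy function is $h$, and $\mathcal I\{\cdot\}$ is an indicator. The relation $a\sim b$ means $a/b\to1$.

For an input distribution $P$ and a channel $Q$, the output distribution is $PQ$, the mutual information is $I(P,Q)$, and
$$D(Q\|W|P)=\sum_xP(x)D\big(Q(\cdot|x)\|W(\cdot|x)\big).$$
A channel from $X$ to $Y$ is *less noisy* than a channel from $X$ to $O$ if $I(A;O)\le I(A;Y)$ for every Markov chain $A-X-(Y,O)$ [18]. This holds, in particular, if the second channel is a degraded version of the first. A binary symmetric channel is abbreviated BSC.

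### 2.2 Problem Formulation

The strong user has a memoryless channel $W_1$ from $\mathcal X$ to $\mathcal Y$, with capacity $C_1$. The weak user has a memoryless channel $W_2$ from $\mathcal X$ to $\mathcal Z$. **Throughout, all entries of $W_2$ are positive, its rows are not all equal, and $0<R_y<C_1$.** Define
$$\theta=\max_{x,x',z,z'}\frac{W_2(z|x)W_2(z'|x')}{W_2(z|x')W_2(z'|x)}\in(1,\infty).$$

A code consists of $M_z$ *clouds*, each an arbitrary list of $M_y$ words in $\mathcal X^n$, and two decoders. The messages are uniform. The strong user decodes both indices, with average error probability $P_{\rm e,s}$. The weak user decodes the cloud index, with average error probability $P_{\rm e,w}$.

Let $E^*(R_y,R_z)$ be the supremum of $\liminf_n[-\frac1n\ln P_{\rm e,w}]$ over all sequences of codes with
$$\liminf_n\tfrac1n\ln M_y\ge R_y,\qquad \liminf_n\tfrac1n\ln M_z\ge R_z,\qquad P_{\rm e,s}\to0,$$
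and let it be zero if there is no such sequence. Our object of study is
$$E^*(R_y)=\lim_{R_z\downarrow0}E^*(R_y,R_z).$$

By [7, Theorem 1], the ensemble with composition $P_{UX}$ gives the weak user the exponent
$$E_{\rm w}(R_y,R_z)=\min_{Q_{Z|UX}}\Big\{D(Q_{Z|UX}\|W_2|P_{UX})+\big[I_Q(U;Z)+[I_Q(X;Z|U)-R_y]_+-R_z\big]_+\Big\}.\tag{1}$$
For small $R_z$, the strong user's exponent in this ensemble is positive exactly when $I(X;Y|U)>R_y$. The benchmark for $E^*(R_y)$ is therefore
$$E_{\rm r}(R_y)=\sup\{E_{\rm w}(R_y,0):\ I(X;Y|U)>R_y\},$$
where the supremum is over all finite alphabets $\mathcal U$ and all $P_{UX}$.

## 3 Main Results

### 3.1 The Reliability at Vanishing Common Rate

For two distributions $P,P'$ on $\mathcal X$, let
$$d(P,P')=\tfrac12\min_{Q,Q':\ PQ=P'Q'}\big\{D(Q\|W_2|P)+D(Q'\|W_2|P')\big\}.\tag{2}$$
This is the cost of making the two inputs produce the same output distribution. Define
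$$E_{\rm ex}(R_y)=\sup_{P_{SUX}:\ I(X;Y|S,U)\ge R_y}\ \sum_{s,u,u'}P(s)P(u|s)P(u'|s)\,d\big(P_{X|s,u},P_{X|s,u'}\big).\tag{3}$$
Here $S$ and $U$ range over arbitrary finite alphabets, and $Y$ is the output of $W_1$. The variable $S$ provides time sharing, so $E_{\rm ex}$ is concave. It is also bounded, and hence continuous on $(0,C_1)$.

**Theorem 1.** Under the assumptions of Section 2, $E^*(R_y)\ge E_{\rm ex}(R_y)$. This remains true if $P_{\rm e,s}$ is required to decay exponentially.

The converse needs one of the following conditions.

**(A)** The input is binary, and $W_1$ is less noisy than the BSC with crossover probability $1/(1+\theta)$.

**(B)** There is a matrix $G$ with $\sum_yW_1(y|x)G(y,x')=\mathcal I\{x=x'\}$ and
$$(\theta-1)\max_y\sum_x|G(y,x)|\le\tfrac12.$$

**Theorem 2.** Assume (A) or (B). Every sequence of codes with $M_z\to\infty$, $\liminf\frac1n\ln M_y\ge R_y$ and $P_{\rm e,s}\to0$ satisfies
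$$\limsup_{n\to\infty}\Big[-\frac1n\ln P_{\rm e,w}\Big]\le E_{\rm ex}(R_y).$$
Consequently, $E^*(R_y,R_z)\le E_{\rm ex}(R_y)$ for every $R_z>0$, and
$$E^*(R_y)=E_{\rm ex}(R_y).$$

Theorem 1 is proved in Section 4, and Theorem 2 in Sections 5 and 6. We add four comments.

- For point masses, $d$ is the Bhattacharyya distance. Since $d$ is jointly convex by Lemma 1 below, (3) reduces at $R_y=0$ to the classical zero-rate exponent of [13].
- Condition (A) covers every positive binary-input $W_2$ once the strong user's channel is clean enough. Condition (B) covers every $W_1$ of full row rank once $\theta$ is close enough to one.
- The weak user's decoder in Theorem 1 depends on the channel, but uses only the cloud centers and the time-sharing sequence. Thus, under (A) or (B), an optimal system needs no knowledge of the satellites at the weak user as $R_z\to0$. The decoders of [7] use the entire code.
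- We do not determine $E^*(R_y,R_z)$ for $R_z>0$, or the trade-off with a prescribed exponent for the strong user.

### 3.2 The Gain over Random Coding

Let $W_1$ and $W_2$ be BSCs with crossover probabilities $0\le p_y<p_z<\frac12$. Then $\theta=(\bar p_z/p_z)^2$, so (A) holds if
$$p_y\le\frac{p_z^2}{p_z^2+(1-p_z)^2}.\tag{4}$$
In words, the strong user's log-likelihood ratio is at least twice as large as the weak user's. Put
$$\rho_y=1-2p_y,\qquad\rho_z=1-2p_z,\qquad k=\frac{1-\rho_z^2}{\rho_z^2}.$$

**Theorem 3.** For the binary symmetric BC with $0\le p_y<p_z<\frac12$, as $R_y\uparrow C_1$,
$$E_{\rm ex}(R_y)\sim\frac{C_1-R_y}{2k\rho_y^2},\qquad E_{\rm r}(R_y)\sim\frac{C_1-R_y}{(2k+1)\rho_y^2}.$$
Hence, if (4) holds,
$$\lim_{R_y\uparrow C_1}\frac{E^*(R_y)}{E_{\rm r}(R_y)}=1+\frac{(1-2p_z)^2}{8p_z(1-p_z)}.\tag{5}$$
Without (4), the right-hand side is a lower bound on the limit inferior.

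| $p_z$ | Largest $p_y$ allowed by (4) | Factor in (5) |
|---|---|---|
| 0.05 | 1/362 | 3.13 |
| 0.1 | 1/82 | 1.89 |
| 0.2 | 1/17 | 1.28 |
| 0.3 | 9/58 | 1.10 |

The numerical example of [7] has $p_y=0.05$ and $p_z=0.1$, which violates (4). For that channel we show only that the factor is at least $17/9$.

### 3.3 The Alphabet of the Cloud Centers

Averbuch and Merhav ask how large $\mathcal U$ must be in their ensemble. For the exponent (3), the next theorem rules out any bound in terms of the channel alphabets. Let $E_{\rm ex}^{(N)}$ denote (3) restricted to $|\mathcal U|\le N$, with $S$ unrestricted.

**Theorem 4.** Fix $R_y\in(0,\ln2)$, and let $\tau>0$ solve
$$\int_0^1h\Big(\frac{1+\tanh\tau v}{2}\Big)\,dv=R_y.$$
For the binary symmetric BC, as $p_z\to0$ with $p_y<p_z$,
$$E_{\rm ex}(R_y)\sim\frac12\ln\frac1{p_z}\int_0^1v\tanh(\tau v)\,dv,$$
and $\limsup E^{(N)}_{\rm ex}(R_y)/E_{\rm ex}(R_y)<1$ for every fixed $N$.

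Taking $Q=W_2$ in (1) gives $E_{\rm r}\le\ln2$. So the gain over random coding is unbounded in this limit, at every fixed private rate.

### 3.4 The Need for a Margin

One might expect Theorem 2 to hold for all degraded channels. It does not, even for BSCs.

**Theorem 5.** For every $p_z\in(0,\frac12)$, there are $p_y\in(0,p_z)$ and $R_y\in(0,C_1)$ for which the binary symmetric BC has $E^*(R_y)>E_{\rm ex}(R_y)$.

Some margin between the users is therefore necessary. We do not claim that (4) is the smallest one. Theorems 3–5 are proved in Section 7.

## 4 The Direct Part

### 4.1 A Dual Form of the Distance

**Lemma 1.** For all $P,P'$,
$$d(P,P')=\max_{g:\mathcal Z\to\mathbb R}\ -\frac12\sum_x\Big[P(x)\ln\sum_zW_2(z|x)e^{g(z)}+P'(x)\ln\sum_zW_2(z|x)e^{-g(z)}\Big].\tag{6}$$
There is a unique maximizer $g_{PP'}$ with $\sum_zg(z)=0$. It is continuous in $(P,P')$ and satisfies $g_{P'P}=-g_{PP'}$. Define the channel
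$$Q_{PP'}(z|x)\propto W_2(z|x)e^{g_{PP'}(z)}.$$
Then $(Q_{PP'},Q_{P'P})$ attains the minimum in (2).

**Proof.** The objective in (6) is unchanged when a constant is added to $g$, and it is strictly concave on $\{\sum_z g(z)=0\}$. It vanishes at $g=0$ and is at most
$$-\tfrac12(\max g-\min g)-\ln\min_{x,z}W_2(z|x).$$
The maximizer therefore exists, is unique, and lies in a fixed compact set. Uniqueness gives continuity and antisymmetry.

The gradient vanishes at the maximizer, which says that $PQ_{PP'}=P'Q_{P'P}$. For any channel $Q$ and any $g$,
$$D(Q\|W_2|P)\ge\sum_z(PQ)(z)g(z)-\sum_xP(x)\ln\sum_zW_2(z|x)e^{g(z)},$$
with equality when $Q\propto W_2e^g$. Add the same inequality for $(P',Q',-g)$. For a feasible pair in (2) the linear terms cancel, and $(Q_{PP'},Q_{P'P})$ gives equality. $\square$

Define the continuous function $e(P,P')=D(Q_{PP'}\|W_2|P)$. Then
$$d(P,P')=\tfrac12[e(P,P')+e(P',P)].\tag{7}$$
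Every $Q=Q_{PP'}$ satisfies $Q(z|x)Q(z'|x')\le\theta Q(z|x')Q(z'|x)$, since the tilting factors cancel. Summing over $z'$ gives
$$Q(z|x)\le\theta Q(z|x').\tag{8}$$

### 4.2 Proof of Theorem 1

We use the standard coding theorem for i.i.d. superposition ensembles (see [3], [4], [6]). Suppose that, for each layer, the total rate of that layer and all later ones is below the conditional mutual information of $X$ and $Y$ given the earlier layers and the time-sharing variable. Then the average error probability of a receiver that decodes all layers decays exponentially.

Fix $P_{SUX}$ with $I(X;Y|S,U)>R_y$. Let $E$ be its objective value in (3), and let $\epsilon>0$. Draw one time-sharing sequence, the centers and the satellites from the i.i.d. ensemble. For small $R_z>0$, the strong user's average error probability decays exponentially.

Write $g_{suu'}$ for the maximizer in Lemma 1 at $(P_{X|s,u},P_{X|s,u'})$, and put
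$$\psi(s,u,u',x)=-\ln\sum_zW_2(z|x)e^{g_{suu'}(z)}.$$
Let $U'$ be drawn from $P_{U|S}$, independently of $(U,X)$ given $S$. Since $U$ and $U'$ are exchangeable given $S$, Lemma 1 gives $\mathbb E\psi(S,U,U',X)=E$.

The weak user declares $i$ if
$$\sum_tg_{s_tu_{it}u_{lt}}(z_t)<0\quad\text{for all }l\ne i.$$
By antisymmetry, at most one index qualifies. If a satellite $\mathbf x$ of cloud $i$ is sent, the union and Chernoff bounds show that the error probability is at most
$$\sum_{l\ne i}\exp\Big\{-\sum_t\psi(s_t,u_{it},u_{lt},x_t)\Big\}.\tag{9}$$

Call $\mathbf x$ *bad* if one of the sums over $t$ in (9) is below $n(E-\epsilon)$. Each such sum has bounded i.i.d. terms. By Hoeffding's inequality, the expected fraction of bad satellites is at most $e^{n(R_z-\zeta)}$, where $\zeta>0$ does not depend on $R_z$.

For small $R_z$, there is therefore a code in which both the bad fraction and $P_{\rm e,s}$ are exponentially small. Keep half of the clouds, and half of the satellites in each, so that no bad satellite remains. With the decoders unchanged, $P_{\rm e,s}$ grows by a factor of at most four, and
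$$P_{\rm e,w}\le e^{-n(E-\epsilon-R_z)}.$$
Let $R_z\downarrow0$ and then $\epsilon\downarrow0$. Optimizing $P_{SUX}$ and using the continuity of $E_{\rm ex}$ completes the proof. $\square$

This expurgation removes satellites that lie atypically relative to *other* centers. A constraint of this kind appears in the strong user's bound in [9, Theorem 3].

## 5 A Simultaneous Coupling

**Lemma 2.** Assume (A) or (B). There is a channel $V$ with linearly independent rows, such that $W_1$ is less noisy than $V$ and the following holds.

For any input distributions $P_1,\dots,P_N$, there are jointly distributed random variables $O_1,\dots,O_N$, where $O_i$ has distribution $P_iV$. For every pair $i\ne j$, a random variable $Z$ can be generated from $(O_i,O_j)$ so that
$$\sum_oV(o|x)\Pr\{Z=z|O_i=o\}=Q_{P_iP_j}(z|x)\quad\text{whenever }P_i(x)>0.\tag{10}$$
The same $Z$ also satisfies (10) with $i$ and $j$ interchanged.

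The point is that the joint distribution of $O_1,\dots,O_N$ is chosen before the pair. In the proof we write $Q=Q_{P_iP_j}$ and $Q'=Q_{P_jP_i}$, and let $q=P_iQ=P_jQ'$ be their common output distribution.

### 5.1 Proof under Condition (A)

Let $\mathcal X=\{0,1\}$, $\delta=1/(1+\theta)$ and $\sigma=1-2\delta>0$. Let $V$ be the BSC with crossover probability $\delta$. Draw one $\omega$ uniformly from $[0,1]$, and set
$$O_i=\mathcal I\{\omega\le\delta+\sigma P_i(1)\},\qquad i=1,\dots,N.$$

Fix a pair with $p=P_i(1)\le p'=P_j(1)$. Put $r=\delta+\sigma p$ and
$$A(z)=rq(z)+\frac{r\bar r}{\sigma}\big[Q(z|1)-Q(z|0)\big].$$
Define $r'$ and $A'$ in the same way from $p'$ and $Q'$. We claim that
$$0\le A(z)\le A'(z)\le q(z).\tag{11}$$

Assume (11) for the moment. Give the values $(1,1,z)$, $(0,1,z)$ and $(0,0,z)$ of $(O_i,O_j,Z)$ the probabilities $A(z)$, $A'(z)-A(z)$ and $q(z)-A'(z)$, respectively. Since $\sum_zA(z)=r$ and $\sum_zA'(z)=r'$, this extends the distribution of $(O_i,O_j)$. Moreover,
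$$\Pr\{Z=z|O_i=o\}=q(z)+\frac{o-r}{\sigma}\big[Q(z|1)-Q(z|0)\big].$$
Averaging over $V(o|x)$ replaces $(o-r)/\sigma$ by $x-p$, and the result is $Q(z|x)$. The same computation applies to $j$, so (10) holds.

We now prove (11). Direct substitution gives
$$\frac{A(z)}r=\frac{\bar\delta Q(z|1)-\delta Q(z|0)}{\sigma},\qquad\frac{q(z)-A'(z)}{1-r'}=\frac{\bar\delta Q'(z|0)-\delta Q'(z|1)}{\sigma}.$$
Both are nonnegative by (8), because $\bar\delta/\delta=\theta$.

For the middle inequality, continuity allows us to assume $0<p\le p'<1$. Keeping $q$ fixed, define for real $\lambda$
$$\pi_\lambda(z)=\frac{e^\lambda W_2(z|1)}{W_2(z|0)+e^\lambda W_2(z|1)},\qquad p_\lambda=\sum_zq(z)\pi_\lambda(z).$$
The likelihood ratios of $Q$ and $Q'$ are proportional to that of $W_2$. Hence the posterior probabilities of $X=1$ under $P_i\times Q$ and $P_j\times Q'$ are $\pi_{\lambda_1}$ and $\pi_{\lambda_2}$, for some $\lambda_1,\lambda_2$. Both joint distributions have output marginal $q$, so $p=p_{\lambda_1}$ and $p'=p_{\lambda_2}$. Since $p_\lambda$ is strictly increasing, $\lambda_1\le\lambda_2$.

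By Bayes' rule and the identity $r\bar r=\delta\bar\delta+\sigma^2p\bar p$, the ratios $A(z)/q(z)$ and $A'(z)/q(z)$ are the values at $\lambda_1$ and $\lambda_2$ of
$$\Phi(\lambda)=\delta+\sigma\pi_\lambda(z)+\frac{\delta\bar\delta}{\sigma}\Big(\frac{\pi_\lambda(z)}{p_\lambda}-\frac{1-\pi_\lambda(z)}{1-p_\lambda}\Big).$$
It suffices to show that $\Phi$ is nondecreasing.

From here on, abbreviate $\pi=\pi_\lambda(z)$ and $p=p_\lambda$. The derivative of $\pi$ is $\pi\bar\pi$. The derivative of $p$ is $v=\sum_zq(z)\pi_\lambda(z)(1-\pi_\lambda(z))$, which is at most $p\bar p$ by concavity. Thus
$$\begin{aligned}\Phi'(\lambda)&=\sigma\pi\bar\pi+\frac{\delta\bar\delta}\sigma\Big[\frac{\pi\bar\pi}{p\bar p}-v\Big(\frac\pi{p^2}+\frac{\bar\pi}{\bar p^2}\Big)\Big]\\&\ge\sigma\pi\bar\pi-\frac{\delta\bar\delta}\sigma\cdot\frac{(\pi-p)^2}{p\bar p}\\&=\frac{\delta\bar\delta\,\pi\bar\pi}{\sigma}\Big[\theta+\frac1\theta-\ell-\frac1\ell\Big],\qquad\text{where }\ell=\frac{\pi\bar p}{\bar\pi p}.\end{aligned}$$
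The last step uses $\sigma^2/(\delta\bar\delta)=\theta+1/\theta-2$.

The number $p$ lies between the extreme values of $\pi_\lambda(\cdot)$, whose odds differ by the factor $\theta$. Therefore $1/\theta\le\ell\le\theta$, and $\Phi'\ge0$. $\square$

### 5.2 Proof under Condition (B)

Take $V=W_1$, and let $O_1,\dots,O_N$ be independent. Put
$$a(o,z)=\sum_xG(o,x)[Q(z|x)-q(z)],$$
and define $a'$ in the same way from $Q'$. By (8), $|Q(z|x)-q(z)|\le(\theta-1)q(z)$, so $|a|,|a'|\le q(z)/2$. Both functions sum to zero over $z$. Hence
$$\Pr\{Z=z|O_i=o,O_j=o'\}=q(z)+a(o,z)+a'(o',z)$$
defines a channel. We have $\mathbb Ea'(O_j,z)=0$ and $\sum_oV(o|x)a(o,z)=Q(z|x)-q(z)$. This gives (10), and the argument for $j$ is symmetric. $\square$

## 6 The Converse for the Weak User

We need the following form of the argument of [15], [16]. A proof is given in the Appendix.

**Lemma 3.** For every $\epsilon>0$ there is an integer $N_0$, independent of $n$, with the following property. Suppose that $N_0$ sequences $(P_{i1},\dots,P_{in})$ of input distributions all satisfy $\frac1n\sum_tI(P_{it},W_1)\ge R$. Put
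$$e_{ij}=\frac1n\sum_te(P_{it},P_{jt}).$$
Then $\max\{e_{ij},e_{ji}\}\le E_{\rm ex}(R)+\epsilon$ for some $i\ne j$.

To prove Theorem 2, fix $\epsilon\in(0,R_y/2)$ and put
$$\eta=\frac{\epsilon}{\ln|\mathcal X|},\qquad N=\Big\lceil\frac{2N_0}\eta\Big\rceil,\qquad E=E_{\rm ex}(R_y-2\epsilon)+\epsilon.$$
By Markov's inequality, at least half of the clouds have conditional error probabilities at most $4P_{\rm e,s}$ and $4P_{\rm e,w}$ at the two users. For large $n$, choose $N$ such clouds and number them $1,\dots,N$.

### 6.1 Cloud Centers for a General Code

Consider one of these clouds. Let $\mathbf X$ be a uniformly chosen codeword from it. Let $\mathbf Y$ and $\mathbf O$ be conditionally independent outputs of $W_1$ and $V$. Define $P_t$ as the conditional distribution of $X_t$ given $O^{t-1}$. The random sequence $(P_1,\dots,P_n)$ will serve as the center of the cloud.

For $s<t$, the chain $Y_t-X_s-(Y_s,O_s)$ is Markov given $(O^{s-1},Y_{s+1},\dots,Y_{t-1})$. Since $W_1$ is less noisy than $V$, replacing $Y_s$ by $O_s$, one index at a time, gives
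$$H(Y_t|Y^{t-1})\le H(Y_t|O^{t-1}).$$
Together with Fano's inequality, this yields, for large $n$,
$$n(R_y-\epsilon)\le I(\mathbf X;\mathbf Y)\le\sum_t\big[H(Y_t|O^{t-1})-H(Y_t|X_t)\big]=\mathbb E\sum_tI(P_t,W_1).$$
Each $I(P_t,W_1)$ is at most $\ln|\mathcal X|$, so
$$\Pr\Big\{\frac1n\sum_tI(P_t,W_1)\ge R_y-2\epsilon\Big\}\ge\eta.\tag{12}$$

We now generate the observations $\mathbf O_1,\dots,\mathbf O_N$ of all $N$ clouds together. At time $t$, compute each prediction $P_{it}$ from $O_i^{t-1}$ as above. Then draw $(O_{1t},\dots,O_{Nt})$ from the joint distribution that Lemma 2 assigns to $(P_{1t},\dots,P_{Nt})$. Given the entire past, $O_{it}$ has distribution $P_{it}V$. Thus each $\mathbf O_i$ has its original distribution, and (12) holds for each cloud.

The expected fraction of clouds for which the event in (12) occurs is at least $\eta$. With probability at least $\eta/2$, it therefore occurs for at least $\eta N/2\ge N_0$ clouds. Apply Lemma 3 to each such realization. Since there are fewer than $N^2$ pairs, some fixed pair $i\ne j$ satisfies
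$$\Pr(\mathcal G)\ge\frac\eta{2N^2},\qquad\text{where }\mathcal G=\{e_{ij}\le E,\ e_{ji}\le E\}.$$

### 6.2 A Common Output Sequence

For this pair, generate $Z_t$ from $(O_{it},O_{jt})$ as in Lemma 2, with fresh randomness at each time. Let $\mathcal F_t$ consist of all the observations and all the $Z$'s up to time $t$.

Feed $\mathbf Z$ to the weak user's decoder $\tilde i$. Its output cannot equal both $i$ and $j$. After interchanging them if necessary,
$$\Pr\big(\mathcal G\cap\{\tilde i(\mathbf Z)\ne i\}\big)\ge\frac{\eta}{4N^2}.\tag{13}$$

Finally, draw a codeword $\mathbf X$ of cloud $i$ from its posterior distribution given $\mathbf O_i$, conditionally independently of everything else. Let $K_t$ be the conditional probability of $z_t$ and the other observations at time $t$, given $o_{it}$ and $\mathcal F_{t-1}$. The joint probability of all the variables is
$$\Pr(\mathbf x|\mathbf o_i)\prod_t\Pr(o_{it}|o_i^{t-1})K_t=\Pr(\mathbf x)\prod_tV(o_{it}|x_t)K_t.$$
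The right-hand side describes an experiment in which $\mathbf X$ is drawn first. In it, given $(\mathbf X,\mathcal F_{t-1})$, the observation $O_{it}$ has distribution $V(\cdot|X_t)$. Almost surely $P_{it}(X_t)>0$, so (10) gives
$$\Pr\{Z_t=z|\mathbf X,\mathcal F_{t-1}\}=Q_t(z|X_t),\qquad\text{where }Q_t=Q_{P_{it}P_{jt}}.\tag{14}$$

### 6.3 The Change of Measure

Let
$$L=\sum_t\ln\frac{Q_t(Z_t|X_t)}{W_2(Z_t|X_t)}.$$
Conditioning successively at times $n,n-1,\dots,1$ and using (14), we get
$$\mathbb E\big[e^{-L}\mathcal I\{\mathbf Z=\mathbf z\}\,\big|\,\mathbf X\big]=W_2(\mathbf z|\mathbf X).$$
Hence the true conditional error probability of cloud $i$ equals $\mathbb E[e^{-L}\mathcal I\{\tilde i(\mathbf Z)\ne i\}]$.

It remains to compare $L$ with $ne_{ij}$. The rows of $V$ are linearly independent. There are therefore uniformly bounded functions $a_t$, determined by $\mathcal F_{t-1}$, with
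$$\sum_oV(o|x)a_t(o)=D\big(Q_t(\cdot|x)\|W_2(\cdot|x)\big)\quad\text{for all }x.$$
Write
$$L-ne_{ij}=\sum_t\Big[\ln\frac{Q_t(Z_t|X_t)}{W_2(Z_t|X_t)}-a_t(O_{it})\Big]+\sum_t\big[a_t(O_{it})-e(P_{it},P_{jt})\big].$$
The first sum is a martingale for the filtration $(\mathbf X,\mathcal F_t)$. The second is a martingale for $\mathcal F_t$. Both have bounded increments, so $\Pr\{L>ne_{ij}+n\epsilon\}\to0$.

Combining this with (13),
$$4P_{\rm e,w}\ge\Big(\frac\eta{4N^2}-o(1)\Big)e^{-n(E+\epsilon)}.$$
The constants $\eta$ and $N$ do not depend on $n$. Let $n\to\infty$, then $\epsilon\downarrow0$, and use the continuity of $E_{\rm ex}$. This proves the upper bound of Theorem 2, and Theorem 1 gives the equality. $\square$

## 7 Analyzing the Binary Symmetric Broadcast Channel

We take all channel alphabets to be $\{-1,1\}$, and identify an input distribution with its mean $m$. Define
$$c(b)=\ln2-h\Big(\frac{1+b}2\Big)=\sup_\alpha\{b\alpha-\ln\cosh\alpha\}=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$
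Thus $c(b)/b^2$ is increasing in $|b|$, with limit $\frac12$ at zero. An input of mean $m$ has mutual information $C_1-c(\rho_ym)$ over $W_1$.

### 7.1 Proof of Theorem 3

Put $\Delta=C_1-R_y$, and let $m$ denote the conditional mean of $X$ given the auxiliary variables. The rate constraint becomes $\mathbb Ec(\rho_ym)\le\Delta$.

*The exponent $E_{\rm ex}$.* In (6), write $g(z)=-sz$ and define $\alpha$ by $\tanh\alpha=\rho_z\tanh s$. Then
$$\sum_zW_2(z|x)e^{-sz}=\frac{\cosh s}{\cosh\alpha}e^{-x\alpha},\qquad\frac{\cosh^2\alpha}{\cosh^2s}=1-k\sinh^2\alpha.$$
With $\alpha$ ranging over $k\sinh^2\alpha<1$, we obtain
$$d(m,m')=\max_\alpha\Big\{\frac{m-m'}2\alpha+\frac12\ln(1-k\sinh^2\alpha)\Big\}\le\frac{(m-m')^2}{8k}.\tag{15}$$
The inequality uses $\ln(1-k\sinh^2\alpha)\le-k\alpha^2$.

In (3), $m$ and $m'$ are conditionally i.i.d. Hence $\mathbb E(m-m')^2\le2\mathbb Em^2\le4\Delta/\rho_y^2$, and
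$$E_{\rm ex}(R_y)\le\frac{C_1-R_y}{2k\rho_y^2}.\tag{16}$$

For the reverse direction, let $U$ be uniform on $\{-1,1\}$ and let $\mathbb E[X|U]=m_0U$, where $c(\rho_ym_0)=\Delta$. Then $m_0^2\sim2\Delta/\rho_y^2$. Taking $\alpha=m_0/k$ in (15) shows that the objective in (3) is
$$\tfrac12d(m_0,-m_0)\ge\frac{m_0^2}{4k}-O(m_0^4).$$
This matches (16).

*The exponent $E_{\rm r}$.* For an input $P$ of mean $m$, let
$$F(m)=\min_Q\big\{D(Q\|W_2|P)+\ln2-H(PQ)\big\}.$$
The proof of Lemma 1 is unchanged if the second occurrence of $W_2$ in (2) is replaced by the channel with uniform rows. The minimum in (2) then becomes $F(m)$, and we get
$$F(m)=\max_\alpha\big\{m\alpha+\ln(1-k\sinh^2\alpha)-\ln\cosh\alpha\big\}.\tag{17}$$
Since $k\alpha^2\ge2k\ln\cosh\alpha$,
$$F(m)\le(2k+1)\,c\Big(\frac m{2k+1}\Big)\le\frac{c(\rho_ym)}{(2k+1)\rho_y^2}.$$
The second inequality holds because $1/(2k+1)=\rho_z^2/(2-\rho_z^2)\le\rho_y$.

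Given any admissible $P_{UX}$, choose for each $u$ the channel attaining $F$. Then
$$D(Q\|W_2|P_{UX})+I_Q(U;Z)\le\mathbb EF(m)\le\frac\Delta{(2k+1)\rho_y^2}.$$
As $\Delta\to0$, the divergence tends to zero uniformly in $P_{UX}$. Pinsker's inequality and the uniform continuity of $h$ then give $H_Q(Z|U,X)\to h(p_z)$. Since $p_y<p_z$,
$$I_Q(X;Z|U)\le\ln2-h(p_z)+o(1)<R_y.$$
The inner clipped term in (1) therefore vanishes, which proves the upper bound on $E_{\rm r}$.

For the lower bound, take the symmetric binary $U$ above, with any mean $0<m<m_0$, and drop the inner clipped term. The remaining objective is convex in $Q$ and invariant under reversing all signs. It has a symmetric minimizer, for which $Z$ is uniform, so its minimum is $F(m)$. Taking $\alpha=m/(2k+1)$ in (17) gives
$$F(m)\ge\frac{m^2}{2(2k+1)}-O(m^4).$$
Letting $m\uparrow m_0$ matches the upper bound. The statements about $E^*$ follow from Theorems 1 and 2. $\square$

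### 7.2 Proof of Theorem 4

Put $K=\ln(\bar p_z/p_z)$. For every $P$ and $Q$,
$$D(Q\|W_2|P)=K\Pr\{Z\ne X\}-H(Z|X)-\ln\bar p_z.$$
Under the constraint in (2), the least possible sum of the two crossover probabilities is the total variation distance $|m-m'|/2$. Hence
$$\Big|d(m,m')-\frac K4|m-m'|\Big|\le\ln2.\tag{18}$$

For a distribution $\nu$ on $[-1,1]$, let $\Gamma(\nu)=\frac12\mathbb E|m-m'|$, where $m$ and $m'$ are independent with distribution $\nu$. Represent $m=\mu(v)$, with $\mu$ nondecreasing and $v$ uniform on $[-1,1]$. Then $\Gamma(\nu)=\mathbb E[v\mu(v)]$, and
$$\tau\Gamma(\nu)-\mathbb Ec(m)=\mathbb E\big[\tau v\mu(v)-c(\mu(v))\big]\le\mathbb E\ln\cosh\tau v.\tag{19}$$
Equality holds exactly when $\mu(v)=\tanh\tau v$ almost everywhere. For this distribution,
$$\mathbb Ec(m)=\ln2-R_y,\qquad\Gamma=\gamma:=\int_0^1v\tanh(\tau v)\,dv.$$

Any admissible $P_{SUX}$ has $H(X|S,U)\ge R_y$, that is, $\mathbb Ec(m)\le\ln2-R_y$. Applying (19) for each value of $S$ shows that the average of $\Gamma$ is at most $\gamma$. By (18), $E_{\rm ex}\le K\gamma/2+\ln2$.

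Conversely, take a fine discretization of $\tanh\tau'v$, with $\tau'<\tau$. Since $I(X;Y|U)\ge H(X|U)-h(p_y)$, it is admissible for small $p_z$. Letting $\tau'\uparrow\tau$ proves that $E_{\rm ex}\sim K\gamma/2$.

Finally, the distributions with at most $N$ atoms form a weakly compact set, and the left-hand side of (19) is continuous in $\nu$. This set does not contain the unique maximizer, which has no atoms. On it, (19) therefore holds with a gap $\eta_N>0$. The same argument as above gives
$$E_{\rm ex}^{(N)}\le\frac K2\Big(\gamma-\frac{\eta_N}\tau\Big)+\ln2.\qquad\square$$

### 7.3 Proof of Theorem 5

The idea is to insert a middle layer in the code. It is designed so that the noise most likely to confuse two centers makes this layer easier to detect.

*The code.* First let $p_y=p_z$, and write $\rho=\rho_z$. Let $U$ be uniform on $\{-1,1\}$. Independently, let $\xi$ equal $-\frac12$ with probability $\frac13$ and $\frac14$ with probability $\frac23$. Then $\mathbb E\xi=0$, while $w=\operatorname{artanh}(\rho\xi)$ has $\mathbb Ew<0$, by the strict convexity of $\operatorname{artanh}$ on $(0,1)$.

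For a small constant $m>0$, let $\mathbb E[X|U,\xi]=U(m+\xi)$. Draw an i.i.d. code with layers $U$, $\xi$ and $X$, at the respective rates
$$R_z,\qquad R_1=I(\xi;Z|U)-m^3,\qquad R_2=I(X;Z|U,\xi)-m^3.$$
The private rate is
$$R_y=R_1+R_2=C_1-c(\rho m)-2m^3,$$
and the strong user's error probability decays exponentially for small $R_z$. At this rate, the right-hand side of (16) equals $m^2/(4k)+O(m^3)$.

*The decoder.* Let $J(u,\xi,z)=\ln(1+\rho u(m+\xi)z)$. The weak user *flags* a cloud if one of its middle-layer sequences satisfies
$$\sum_tJ(u_t,\xi_t,z_t)>n(R_1+m^{3/2}).$$
It outputs a flagged cloud if there is one. Otherwise it outputs the center with the largest correlation with $\mathbf z$.

For fixed $z$ we have $\mathbb Ee^{J(U,\xi,z)}=1$. So the average probability that some wrong cloud is flagged is at most $e^{-n(m^{3/2}-R_z)}$.

Any other error requires that the true cloud is not flagged and that a competing center has at least the correlation of the true one. For constants $a,b\ge0$, and an independent copy $U'$ of $U$, put
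$$B=a\,\frac{U-U'}2Z+b\big[J(U,\xi,Z)-R_1-m^{3/2}\big],\qquad\psi=-\ln\mathbb E\big[e^{-mB}\,\big|\,U,U',\xi,X\big].$$
Such an error implies $\sum_tB_t\le0$ for that competitor. Its probability is therefore bounded as in (9), with this $\psi$.

Choose a code for which the strong user's error probability, the bad fraction and the probability of a wrong flag are all within a factor of four of their averages. Expurgating as in Section 4.2 gives
$$E^*(R_y)\ge\min\{m^{3/2},\ \mathbb E\psi\}.\tag{20}$$

*The exponent.* Since $\mathbb EJ=I(U,\xi;Z)=R_1+O(m^2)$, we have $\mathbb EB=a\rho m/2+O(m^{3/2})$. Given $(U,U',\xi,X)$, the variable $Z$ has variance $1-\rho^2$, and $B$ is affine in $Z$ with slope
$$a\frac{U-U'}2+bUw+O(m).$$
As $B$ is bounded, a second-order expansion yields
$$\mathbb E\psi=m^2\Big[\frac{a\rho}2-\frac{1-\rho^2}2\Big(\frac{a^2}2+ab\,\mathbb Ew+b^2\,\mathbb Ew^2\Big)\Big]+O(m^{5/2}).$$

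Take $a=\rho/(1-\rho^2)$. At $b=0$ the bracket equals $1/(4k)$. Since $\mathbb Ew<0$, it is strictly larger for a small fixed $b>0$. For sufficiently small $m$, the bound (20) thus strictly exceeds the right-hand side of (16).

Fix such an $m$ and the corresponding $R_y$, and decrease $p_y$ slightly. The bound (20) remains valid, because the strong user can simulate the old channel. The right-hand side of (16) is continuous in $p_y$, so the strict inequality persists. $\square$

## Appendix

### Proof of Lemma 3

Partition the simplex of input distributions into finitely many cells, so that $e$ varies by at most $\epsilon/4$ on each product of two cells. Choose a representative $P^l$ of each cell $l$, and let $\Lambda$ be the operator norm of the matrix $[e(P^l,P^{l'})]$.

Associate with sequence $i$ the unit vector
$$v_i(t,l)=n^{-1/2}\,\mathcal I\{P_{it}\text{ lies in cell }l\}.$$
The bilinear form
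$$\beta(v,v')=\sum_{t,l,l'}v(t,l)\,e(P^l,P^{l'})\,v'(t,l')$$
has norm at most $\Lambda$, and $|\beta(v_i,v_j)-e_{ij}|\le\epsilon/4$ for all $i,j$.

Choose an integer $r$ with $1/r+2\Lambda/\sqrt r\le\epsilon/2$. Color each pair $i<j$ by the triple $(e_{ij},e_{ji},\langle v_i,v_j\rangle)$, rounded down to multiples of $1/r$. The number of colors does not depend on $n$. By Ramsey's theorem, if $N_0$ is large enough, there are $2r$ indices all of whose pairs have the same color.

Let $\mathcal A$ be the first $r$ of these indices and $\mathcal B$ the last $r$. Let $v_{\mathcal A}$ and $v_{\mathcal B}$ be the corresponding averages of the $v_i$. All inner products for distinct indices lie in one interval $[\kappa,\kappa+1/r]$, with $\kappa\ge0$. Hence
$$\|v_{\mathcal A}-v_{\mathcal B}\|^2\le2\Big(\kappa+\frac2r\Big)-2\kappa=\frac4r.$$

In (3), take $S$ uniform on $\{1,\dots,n\}$, $U$ independent and uniform on $\mathcal B$, and $P_{X|S=t,U=i}=P_{it}$. This choice is admissible at rate $R$. By (7), its objective value is $r^{-2}\sum_{i,j\in\mathcal B}e_{ij}$. Therefore
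$$\beta(v_{\mathcal B},v_{\mathcal B})\le E_{\rm ex}(R)+\frac\epsilon4.$$

For any $i\in\mathcal A$ and $j\in\mathcal B$, the common color gives
$$e_{ij}\le\beta(v_{\mathcal A},v_{\mathcal B})+\frac\epsilon4+\frac1r\le\beta(v_{\mathcal B},v_{\mathcal B})+\frac{2\Lambda}{\sqrt r}+\frac\epsilon4+\frac1r\le E_{\rm ex}(R)+\epsilon.$$
Interchanging $\mathcal A$ and $\mathcal B$ gives the same bound on $e_{ji}$. $\square$
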